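\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Dy}{\operatorname{Dyadic}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Optimistic Online Learning with Aggregate Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

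\begin{abstract}
An agent working through multi-turn tasks can change its steering policy at every turn in response to predictive hints, but it is told only the total reward of each task.
For $K$ policies, $T$ turns and tasks of length at most $L$, the best known regret in this model is $\cO(\sqrt{KV}+KL\log(1+T/(KL)))$, where $V$ is the squared hint error weighted by task length.
We sharpen the first term and remove the second.
Given error budgets, our algorithm has regret $\cO(\sqrt{KU}+\sqrt{W\log K})$ and needs neither $L$ nor $T$.
Here $U\le V$ counts only the net error of each task, and $W\le 12V$ counts net errors over subintervals of a task.
The bound is always $\cO(\sqrt{KV})$, and for zero-mean hint noise it is smaller by a factor of $\sqrt L$, up to logarithms.
Both of its terms are minimax optimal.
Without error budgets, we reduce the known additive term of order $KL\log^2(T/(KL))$ to $\cO(KL+K\log(1+T/(KL)))$, and we prove that this price of adaptation is unavoidable.
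\end{abstract}

\section{Introduction}
\label{sec:intro}
A coding agent may spend hundreds of turns on a task before anyone can tell whether it has succeeded.
At each turn it can apply one of several activation steering policies, and its hidden activations give a rough prediction of how useful each would be.
Luan et al.~\cite{luan2026} model this choice as an adversarial bandit problem in which a hint vector precedes every turn and a single summed reward follows every task.
They prove a regret bound of order
\begin{equation}\label{eq:old}
\sqrt{KV}+KL\log\Bigl(1+\frac{T}{KL}\Bigr),
\end{equation}
where $V$ is the sum of the squared turn-level hint errors, each multiplied by the length of its task.
They also show that $\sqrt{KV}$ is necessary on some instances.

This guarantee has two weaknesses.
The additive term does not shrink as the hints improve, so the upper and lower bounds are far apart for accurate hints.
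In addition, $V$ ignores the signs of the errors.
It charges a hint that is alternately too high and too low as much as one that is always too high, and the whole charge is multiplied by $K$.
Yet a noisy score may predict the total of a task well even when it predicts every single turn poorly.

Both weaknesses come from a conflict between following hints and learning from feedback.
The aggregate reward is easiest to interpret when one policy is held for the whole task, whereas accurate hints call for switching.
Exploring a poor policy for a whole task can also cost $L$ even if the hints are perfect.
This leads to the following question:

\emph{Which hint errors determine the regret under aggregate feedback, and does the learner have to pay for the task length and the horizon in addition?}

\textbf{Contributions.}
(i) We propose \emph{Multiscale Optimistic Steering} and prove that, given error budgets, its regret is $\cO(\sqrt{KU}+\sqrt{W\log K})$ (Theorem~\ref{thm:fixed}).
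The error measures $U\le V$ and $W\le12V$, defined in Section~\ref{sec:errors}, allow errors of opposite signs to cancel.
With the same prior information that \eqref{eq:old} requires, the regret is $\cO(\sqrt{KV})$ with no additive term.

(ii) We give an adaptive variant that knows only $L$ (Theorem~\ref{thm:adaptive}).
It also benefits from cancellation, and its regret is always $\cO(\sqrt{KV}+KL+K\log(1+T/(KL)))$.
In the adaptive bound of~\cite{luan2026}, $KL$ is multiplied by a squared logarithm of the horizon.

(iii) We prove that both terms in (i) are necessary (Theorem~\ref{thm:lower}), and that the additive term in (ii) is necessary for a learner without an error budget (Theorem~\ref{thm:price}).
Known and unknown budgets therefore lead to different optimal rates.

\section{Related Work}
\label{sec:related}

\paragraph{Bandits with Predictive Hints.}
The closest work is~\cite{luan2026}. We adopt its model, its estimation of task-level residuals, and its use of an observable potential gap for adaptation.
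It builds on optimistic online learning~\cite{rakhlin2013} and on Wei and Luo~\cite{wei2018}, whose bound for single-turn tasks is $\cO(\sqrt{KV\log T}+K\log T)$.
Zhang~\cite{zhang2026} recently removed the logarithm from small-loss bandit bounds, which concern nonnegative losses without hints.
For contextual bandits, Wei et al.~\cite{wei2020} replace actions whose predicted loss is too high, and they show that an unknown error budget changes the achievable rate.
Our release of a policy in the middle of a task is related to this replacement.
Our bonus based on a running maximum of inverse probabilities is a version of the hedged FTRL of Foster et al.~\cite{foster2020}, which descends from the increasing learning rates of~\cite{agarwal2017}.
Bonuses that offset clipping bias also appear in~\cite{zhao2025}.

\paragraph{Delayed Feedback and Optimism.}
For bandits with total delay $D$, Zimmert and Seldin~\cite{zimmert2020} combine the Tsallis and Shannon entropies to obtain regret $\cO(\sqrt{KT}+\sqrt{D\log K})$.
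We use the same combination, and Theorem~\ref{thm:fixed} has the same shape with hint errors in place of $T$ and $D$.
Hints about delayed losses are studied by Flaspohler et al.~\cite{flaspohler2021} under full information and by Bar-On and Mansour~\cite{baron2024} under bandit feedback.
Esposito et al.~\cite{esposito2026} prove a full-information bound in which each squared hint error is weighted by a number of pending rounds, an analogue of $V$.
Like Banker-OMD~\cite{huang2023}, their method divides regularization weight among several past iterates. Our Lemma~\ref{lem:transfer} makes a division of the same kind.
In all of these models the feedback of each round is attributed to that round, which aggregate feedback does not allow.

\section{Problem Formulation}
\label{sec:setting}

We recall the model of~\cite{luan2026} and then introduce the error measures that appear in our bounds.

\subsection{Bandit Model with Task-Aggregate Feedback}

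There are $K\ge2$ candidate policies.
The turns $1,\dots,T$ are divided into consecutive tasks $\cI_1,\dots,\cI_B$ of lengths $L_b\le L$, and the learner discovers the end of a task when it arrives.
At turn $t$ the learner sees a hint $m_t\in[0,1]^K$, selects $A_t\in[K]$, and earns $r_{t,A_t}$, where $r_t\in[0,1]^K$.
Its only reward feedback is $R_b\triangleq\sum_{t\in\cI_b}r_{t,A_t}$, revealed when task $b$ ends.
Rewards, hints and task boundaries are fixed before the interaction.
The regret is
\[
\Reg_T\triangleq\max_{k\in[K]}\sum_{t=1}^Tr_{t,k}-\E\Bigl[\sum_{b=1}^BR_b\Bigr].
\]

\paragraph{Notations.}
We write $\|\cdot\|$ for the maximum norm, $\Delta_K$ for the simplex, $\ee_k$ for a standard basis vector, $\one$ for the all-ones vector, and $\one_{\cX}$ for the indicator vector of $\cX\subseteq[K]$.
The hint error is $d_t\triangleq r_t-m_t$.
For an interval $J$ of turns, $r(J)$, $m(J)$ and $d(J)$ are the sums over $J$. We set $M_b\triangleq m(\cI_b)$ and $D_b\triangleq d(\cI_b)$.
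The residual $Z_b\triangleq R_b-\sum_{t\in\cI_b}m_{t,A_t}$ is known at the end of task $b$.
Expectation given the learner's draws in tasks $1,\dots,b-1$ is written $\E_b$.
Logarithms are natural, and $\cO$ and $\Omega$ hide only universal constants.

\subsection{Measures of Prediction Error}
\label{sec:errors}

Let $\cE_b\triangleq\sum_{t\in\cI_b}\|d_t\|^2$.
For $j\ge0$, let $\omega_{b,j}$ be the largest value of $\sum_{J\in\mathcal J}\|d(J)\|^2$ over families $\mathcal J$ of disjoint subintervals of $\cI_b$ that each contain at most $2^{-j}L_b$ turns.
In particular, $\omega_{b,j}=0$ when $2^j>L_b$.
Set $W_b\triangleq\sum_{j\ge0}(j+1)^2\omega_{b,j}$ and
\[
U\triangleq\sum_{b=1}^B\|D_b\|^2,\qquad
W\triangleq\sum_{b=1}^BW_b,\qquad
\cE\triangleq\sum_{b=1}^B\cE_b,\qquad
V\triangleq\sum_{b=1}^BL_b\cE_b .
\]
The last quantity is the one used in~\cite{luan2026}.
Cauchy--Schwarz gives $\omega_{b,j}\le2^{-j}L_b\cE_b$. Also $\max\{\|D_b\|^2,\cE_b\}\le\omega_{b,0}$ and $\sum_{j\ge0}(j+1)^22^{-j}=12$. Hence
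\begin{equation}\label{eq:compare}
\max\{\|D_b\|^2,\cE_b\}\le W_b\le12L_b\cE_b,\qquad \max\{U,\cE\}\le V,\qquad W\le12V .
\end{equation}

\section{Method}

We begin with the known guarantees, which serve as the baseline.
We then present Multiscale Optimistic Steering and its adaptive variant, and close with lower bounds for both.

\subsection{Optimistic Steering Baseline}

\begin{proposition}[{\cite[Theorems~4.1--4.3]{luan2026}}]\label{prop:baseline}
Let $\Lambda=\log(1+T/(KL))$.
\emph{(a)} A learner that knows $L$ and $V$ can achieve $\Reg_T=\cO(\sqrt{KV}+KL\Lambda)$.
\emph{(b)} A learner that knows only $L$ can achieve $\Reg_T=\cO(\sqrt{KV}+KL\Lambda(1+\Lambda))$.
\emph{(c)} If $B\ge K\ge2$, $L\ge1$ and $0<\overline V\le BL^2/4$, then every learner, even one that knows $B$, $L$ and $\overline V$, has $\Reg_T=\Omega(\sqrt{K\overline V})$ on some instance with $B$ tasks of length $L$ and $V\le\overline V$.
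\end{proposition}

The algorithms behind (a) and (b) use a log-barrier with coefficient $6L$ to keep their distribution nearly constant during a task.
This barrier is the source of both additive terms.
Our proofs use only part (c).

\subsection{Multiscale Optimistic Steering}
\label{sec:fixed}

Algorithm~\ref{alg:fixed} allows the distribution to move arbitrarily far during a task.
It combines a rule for following hints within a task, a sampling scheme that holds one policy while the hints permit it, and a Follow-the-Regularized-Leader (FTRL) update between tasks.

\paragraph{Following hints at all scales.}
For $\nu\in\Delta_K$ with positive coordinates and $z\in\mathbb R^K$, let $\nu[z]$ be the distribution proportional to $(\nu_ke^{z_k})_{k}$.
For an integer $n\ge0$, let $s(n)$ be the number of ones in its binary expansion.
For $n\ge1$, let $n^-$ be $n$ with its lowest one cleared, and let $J_n=\{n^-+1,\dots,n\}$. These are the intervals of a binary indexed tree~\cite{fenwick1994}.
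The rule $\Dy(\nu,\lambda)$ numbers the turns $n=1,2,\dots$ from the moment it starts, sets $a_0=\nu$, and outputs $p_n$ at turn $n$, where
\begin{equation}\label{eq:dyadic}
\lambda_n=\lambda\Bigl(1+\frac1{1+s(n)}\Bigr),\qquad
p_n=a_{n-1}\Bigl[\frac{m_n}{\lambda_{n-1}}\Bigr],\qquad
a_n=a_{n^-}\Bigl[\frac{m(J_n)}{\lambda_{n^-}}\Bigr].
\end{equation}
The rule depends on the hints alone.
At turn $7$, for example, it gives the hints of turns $1$--$4$, $5$--$6$ and $7$ the weights $\frac1{2\lambda}$, $\frac2{3\lambda}$ and $\frac3{4\lambda}$.
In the analysis, the extra weight on later blocks compensates for the net error of earlier blocks.

\paragraph{Holding and releasing a policy.}
At the start of a task the learner draws a policy $K_b$ and moves half of the prior mass to it.
With probability $1/4$ it then holds $K_b$ for as long as the rule assigns $K_b$ probability at least $1/4$.
If that probability falls below $1/4$, we say that $K_b$ is \emph{released}, and its error on this task goes unobserved.
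A release requires a large movement of the distribution. Restarting the rule with a smaller $\lambda$ turns this movement into a gain of order $\lambda$ in the analysis.
The gain pays for crediting the released policy with the largest error that the budget allows.

\paragraph{Updating between tasks.}
For $\theta,\alpha>0$ and $\beta\ge0$, define
\[
\psi(p)=\theta\sum_{k=1}^Kp_k\log(Kp_k)+2\alpha\Bigl(\sqrt K-\sum_{k=1}^K\sqrt{p_k}\Bigr)+\beta\sum_{k=1}^K\log\frac1{Kp_k},
\qquad
\Phi(G)=\max_{p\in\Delta_K}\{\ip Gp-\psi(p)\},
\]
where the last term of $\psi$ is omitted if $\beta=0$.
The maximizer $Q(G)$ is unique and has positive coordinates.
All three terms of $\psi$ are nonnegative and vanish at the uniform distribution, so $\Phi(0)=0$.
Algorithm~\ref{alg:fixed} takes $\beta=0$.
It keeps the update stable by clipping positive residuals, and it offsets the resulting bias with a bonus in the manner of~\cite{foster2020}.

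\begin{algorithm}[t]
\caption{Multiscale Optimistic Steering}
\label{alg:fixed}
\begin{algorithmic}[1]
\Require Budgets $\overline U,\overline W>0$
\State Set $\sigma=\sqrt{\overline U}$, $\lambda=192\sigma+2\sqrt{\overline W/\log K}$, $(\theta,\alpha,\beta)=(7\lambda,4\sigma,0)$ and $G_0=w_0=0$.
\For{each task $b=1,2,\ldots$}
\State Set $q_b=Q(G_{b-1})$ and $w_{b,k}=\max\{w_{b-1,k},\,q_{b,k}^{-1/2}\}$ for all $k$.
\State Draw $K_b\sim q_b$ and $C_b\sim\operatorname{Bernoulli}(1/4)$ independently. Start $\Dy((q_b+\ee_{K_b})/2,\lambda)$.
\For{each turn $t$ of task $b$}
\State Pass $m_t$ to the running rule and receive $p_t$.
\If{$p_{t',K_b}\ge1/4$ at all turns $t'\le t$ of this task}
\State Select $A_t=K_b$ if $C_b=1$, and draw $A_t\sim(4p_t-\ee_{K_b})/3$ otherwise.
\Else
\State Draw $A_t\sim p_t$. At the first such turn, start $\Dy(p_t,\lambda/8)$ for the remaining turns.
\EndIf
\EndFor
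\State Let $\cX_b$ be the set of all $k$ such that $\Dy((q_b+\ee_k)/2,\lambda)$, run on the hints of task $b$, assigns $k$ a probability below $1/4$ at some turn.
\State For all $k$, set $\widehat D_{b,k}=\dfrac{4\,\mathbb I\{K_b=k,\ C_b=1,\ k\notin\cX_b\}}{q_{b,k}}\min\Bigl\{Z_b,\dfrac{\sigma\sqrt{q_{b,k}}}4\Bigr\}$.
\State Set $o_b=\sigma(w_b-w_{b-1})$ and $G_b=G_{b-1}+M_b+\sigma\one_{\cX_b}+\widehat D_b+o_b$.
\EndFor
\end{algorithmic}
\end{algorithm}

Our main result is the following bound. Its proof uses two lemmas from Appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
On every instance with $U\le\overline U$ and $W\le\overline W$, Algorithm~\ref{alg:fixed}, which uses neither $L$ nor $T$, satisfies
\begin{equation}\label{eq:main}
\Reg_T=\cO\Bigl(\sqrt{K\overline U}+\sqrt{\overline W\log K}\Bigr).
\end{equation}
In particular, $\overline U=V$ and $\overline W=12V$ give $\Reg_T=\cO(\sqrt{KV})$.\footnote{Zero budgets cause no difficulty. If $W=0$, selecting a policy with the largest hint has regret at most zero. If $U=0<W$, take $\overline U=\overline W/K$.}
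\end{theorem}

\begin{proof}
We first compare the growth of the potential with the learner's reward.
Fix a task $b$, and write $q=q_b$ and $q(\cX_b)=\sum_{k\in\cX_b}q_k$.
The instance is fixed, so $q$, $o_b$ and $\cX_b$ are deterministic under $\E_b$.
If $k\in\cX_b$, then $\widehat D_{b,k}=0$.
If $k\notin\cX_b$, the event $\{K_b=k,C_b=1\}$ has probability $q_k/4$, and on this event $Z_b=D_{b,k}$. Thus
\begin{equation}\label{eq:moments}
\E_b[\widehat D_{b,k}]=\min\{D_{b,k},\sigma\sqrt{q_k}/4\},\qquad
\E_b[(q_k\widehat D_{b,k})^2]\le4q_kD_{b,k}^2\qquad(k\notin\cX_b).
\end{equation}
Clipping ensures $q_k\widehat D_{b,k}\le\sigma\sqrt{q_k}$.
Since $o_{b,k}>0$ implies $w_{b,k}=q_k^{-1/2}$, we also have $0\le q_ko_{b,k}\le\sigma\sqrt{q_k}$.
Lemma~\ref{lem:potential} therefore applies with $x=M_b+\sigma\one_{\cX_b}$ and $v=\widehat D_b+o_b$.
In the notation $F_\mu(q;x)=\mu\log\sum_kq_ke^{x_k/\mu}$, it gives
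\[
\Phi(G_b)-\Phi(G_{b-1})\le F_{7\lambda}(q;M_b+\sigma\one_{\cX_b})+\ip q{\widehat D_b}+2\ip q{o_b}+\sum_k\frac{(q_k\widehat D_{b,k})^2}{\sigma\sqrt{q_k}} .
\]
By H\"older's inequality and $\sigma\le\lambda$, the first term is at most
\[
F_{6\lambda}(q;M_b)+F_\lambda(q;\sigma\one_{\cX_b})\le F_{6\lambda}(q;M_b)+2\sigma q(\cX_b).
\]
By \eqref{eq:moments} and $\|D_b\|\le\sigma$, the second term has mean at most $\ip q{D_b}+\sigma q(\cX_b)$, and the last has mean at most $4\sqrt K\|D_b\|^2/\sigma$.
On the other side, Lemma~\ref{lem:reward} states that
\[
\E_b[R_b]\ge F_{6\lambda}(q;M_b)+\ip q{D_b}+\frac\lambda{64}q(\cX_b)-\frac{19W_b}\lambda .
\]
Because $\lambda/64\ge3\sigma$, the gain from releases covers their cost. Summing over tasks,
\begin{equation}\label{eq:upper-potential}
\E[\Phi(G_B)]\le\E\Bigl[\sum_bR_b\Bigr]+\frac{19W}\lambda+\frac{4\sqrt KU}\sigma+2\,\E\Bigl[\sum_b\ip{q_b}{o_b}\Bigr].
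\end{equation}
Since $q_1$ is uniform, $w_{1,k}=\sqrt K$ and $q_{1,k}o_{1,k}=\sigma/\sqrt K$. For $b\ge2$,
\[
q_{b,k}o_{b,k}=\sigma\,\frac{w_{b,k}-w_{b-1,k}}{w_{b,k}^2}\le\sigma\Bigl(\frac1{w_{b-1,k}}-\frac1{w_{b,k}}\Bigr).
\]
Hence $\sum_b\ip{q_b}{o_b}\le2\sigma\sqrt K$ on every trajectory.

We next show that the score of any fixed policy $k$ is optimistic.
If $k\in\cX_b$, the policy receives $\sigma\ge D_{b,k}$.
Otherwise, \eqref{eq:moments} and the inequality $\min\{y,c\}\ge y-y^2/(4c)$ for $c>0$ give $\E_b[\widehat D_{b,k}]\ge D_{b,k}-D_{b,k}^2w_{b,k}/\sigma$.
The bonuses $o_{b,k}$ sum to $\sigma w_{B,k}$, and $w_{b,k}\le w_{B,k}$. Therefore
\[
\E[G_{B,k}]\ge\sum_{t=1}^Tr_{t,k}+\Bigl(\sigma-\frac U\sigma\Bigr)\E[w_{B,k}]\ge\sum_{t=1}^Tr_{t,k}.
\]
Finally, $\Phi(G_B)\ge G_{B,k}-\psi(\ee_k)\ge G_{B,k}-7\lambda\log K-8\sigma\sqrt K$. With \eqref{eq:upper-potential}, this yields
\[
\Reg_T\le16\sigma\sqrt K+7\lambda\log K+\frac{19W}\lambda
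\le16\sqrt{K\overline U}+1344\sqrt{\overline U}\log K+24\sqrt{\overline W\log K}.
\]
Since $\log K\le\sqrt K$, we obtain \eqref{eq:main}. The last claim follows from \eqref{eq:compare}.
\end{proof}

\begin{rmk}\label{rmk:noise}
Suppose that $\|d(J)\|\le\kappa\sqrt{|J|}$ for every interval $J$ inside a task.
Then $U,\cE\le\kappa^2T$ and $W\le\kappa^2T(1+\log_2L)^3$. With these budgets, Theorem~\ref{thm:fixed} gives
\[
\Reg_T=\cO\Bigl(\kappa\sqrt{T\bigl(K+\log K\log^3(2L)\bigr)}\Bigr).
\]
Under the same condition, the leading term of \eqref{eq:old} can equal $\kappa\sqrt{KLT}$, as it does when all tasks have length $L$ and the errors alternate between $\kappa$ and $-\kappa$.
If the errors are generated in advance as martingale differences, then Azuma's inequality and a union bound give the condition with $\kappa^2=2\log(2KT^3)$, with probability at least $1-1/T$.
Unbiased hints thus reduce the cost of aggregate feedback to logarithmic factors, even when their noise has constant variance.
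\end{rmk}

\subsection{Adaptive Multiscale Steering}
\label{sec:adaptive}

Theorem~\ref{thm:fixed} needs valid budgets.
Without them, the learner has to keep testing policies that the hints disfavor.
Testing such a policy for a whole task may cost $L$, and repeated tests make $L$ multiply a logarithm of the horizon.
Algorithm~\ref{alg:adaptive} instead inserts the tested policy $i$ on a sparse random set of turns and plays a background policy $j$ on the others.
To remove the background error from the estimate, it sometimes plays $j$ alone and counts the residual with the opposite sign.
These control tasks also reveal when the background error is large enough to affect the clipping, in which case the algorithm adds a bonus.
A log-barrier with a constant coefficient then suffices for stability.

As in~\cite{luan2026} and AdaHedge~\cite{vanerven2011}, the regularization is driven by a cumulative potential gap.
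We let it follow the running maximum of that gap, so the score is never reset.
Below, $\clip_c(z)$ is the projection of $z$ onto $[-c,c]$.

\begin{algorithm}[t]
\caption{Adaptive Multiscale Optimistic Steering}
\label{alg:adaptive}
\begin{algorithmic}[1]
\Require Task-length bound $L$
\State Set $H_0=KL$, $G_0=0$ and $S_0=0$.
\For{each task $b=1,2,\ldots$}
\State Set $H=H_{b-1}$ and $\lambda=H/\log K$. Let $\Phi_b$ and $Q_b$ use $(\theta,\alpha,\beta)=(3\lambda,\,100H/\sqrt K,\,100)$.
\State Set $q=Q_b(G_{b-1})$, $c_k=1+H\sqrt{q_k/K}$, $n_k=\lceil L/c_k\rceil$ and $N=\sum_kq_kn_k$.
\State Independently draw $i\sim(q_kn_k/N)_k$, $j\sim q$, and $\chi\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$.
\State Group the positions $1,2,\ldots$ of the task into consecutive blocks of $n_i$, and independently mark one uniform position in each block. A mark may fall after the end of the task.
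\For{each turn $t$ of task $b$}
\State Pass $m_t$ to $\Dy(q,\lambda)$, started at the beginning of the task, and receive $p_t$.
\State If $\chi=0$, draw $A_t\sim2p_t-q$. If $\chi=1$ and $t$ is marked, set $A_t=i$. Otherwise set $A_t=j$.
\EndFor
\State For all $k$, set $\widehat D_{b,k}=\mathbb I\{i=k\}\,4N\chi\clip_{5c_k}(Z_b)/q_k$ and $o_{b,k}=8L\,\mathbb I\{\chi=-1,\ |Z_b|>c_k\}$.
\State Set $\widehat Z_b=4Z_b\,\mathbb I\{\chi=-1\}$ and $G_b=G_{b-1}+M_b+\widehat Z_b\one+\widehat D_b+o_b$.
\State Set $\delta_b=\Phi_b(G_b)-\Phi_b(G_{b-1})-\sum_{t\in\cI_b}\ip{p_t}{m_t}-Z_b$.
\State Set $S_b=S_{b-1}+\delta_b$ and $H_b=\max\{H_{b-1},S_b\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The guarantee below is proved in Appendix~\ref{app:adaptive}.

\begin{theorem}\label{thm:adaptive}
On every instance with task lengths at most $L$, Algorithm~\ref{alg:adaptive}, which uses neither $T$ nor an error budget, satisfies
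\begin{equation}\label{eq:adaptive}
\Reg_T=\cO\Bigl(\sqrt{KU}+\sqrt{W\log K}+(K^2L\cE)^{1/3}+KL+K\log\Bigl(1+\frac T{KL}\Bigr)\Bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:adaptive-V}
\Reg_T=\cO\Bigl(\sqrt{KV}+KL+K\log\Bigl(1+\frac T{KL}\Bigr)\Bigr).
\end{equation}
\end{theorem}

The cube-root term is the cost of sampling turns.
It is at most $KL+\sqrt{K\cE}$, so the rate in Remark~\ref{rmk:noise} is attained without knowing $\kappa$, up to the additive terms in \eqref{eq:adaptive-V}.
It is also at most $K^2L+\sqrt W$, so for fixed $K$ and $L$ it does not affect the leading terms of Theorem~\ref{thm:fixed}.

\subsection{Lower Bounds and the Scope of Optimality}
\label{sec:lower}

Both results in this subsection are proved in Appendix~\ref{app:lower}.
The first matches Theorem~\ref{thm:fixed}. Its condition $\overline U\le\overline W$ loses nothing, because $U\le W$ on every instance.

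\begin{theorem}\label{thm:lower}
Let $B\ge K\ge2$, $L\ge2$ and $0<\overline U\le\overline W\le BL^2$.
For every learner, even one that knows these parameters, there is an instance with $B$ tasks of length $L$, $U\le\overline U$ and $W\le\overline W$ on which
\[
\Reg_T=\Omega\Bigl(\sqrt{K\overline U}+\sqrt{\overline W\log K}\Bigr).
\]
\end{theorem}

Likewise, Theorem~\ref{thm:fixed} shows that the minimax regret under the constraint $V\le\overline V$ is of order $\sqrt{K\overline V}$ throughout the range of Proposition~\ref{prop:baseline}(c).
The bound \eqref{eq:old} gives this conclusion only for $\overline V=\Omega(KL^2\log^2(1+B/K))$.
The second result concerns a learner that must handle all error levels at once.

\begin{theorem}\label{thm:price}
For every $C\ge1$ there is $c>0$, depending only on $C$, with the following property.
Let $K\ge2$, $L\ge1$ and $B\ge K/c$.
If a learner satisfies $\Reg_T\le C\sqrt{KV}+A$ on every instance with $B$ tasks of length $L$, then
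\[
A\ge c\Bigl(KL+K\log\frac T{KL}\Bigr).
\]
\end{theorem}

Thus, when the number of tasks is a large enough multiple of $K$, the additive term in \eqref{eq:adaptive-V} has the optimal order.
We do not claim that the cube-root term in the finer bound \eqref{eq:adaptive} is necessary.

\section{Conclusion}
With known error budgets, the minimax regret under aggregate feedback is of order $\sqrt{KU}+\sqrt{W\log K}$.
The number of policies multiplies only the net error of each task, and neither the task length nor the horizon adds a separate cost.
Without budgets, keeping the $\sqrt{KV}$ rate costs an additive term of order $KL+K\log(T/(KL))$.
These results are theoretical. We have not optimized the constants or tested the algorithms on coding agents.

\appendix

\section{Auxiliary Lemmas for Theorem~\ref{thm:fixed}}
\label{app:fixed}

All priors in this appendix have positive coordinates.
Recall that $F_\lambda(\nu;x)=\lambda\log\sum_k\nu_ke^{x_k/\lambda}$.
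For $\lambda,\mu>0$ and $x,y\in\mathbb R^K$,
\begin{align}
\ip\nu x\le F_\lambda(\nu;x)&\le\ip\nu x+\|x\|^2/(2\lambda),\label{eq:F1}\\
F_{\lambda+\mu}(\nu;x+y)&\le F_\lambda(\nu;x)+F_\mu(\nu;y),\label{eq:F2}\\
F_\lambda(\nu;x+y)&=F_\lambda(\nu;x)+F_\lambda(\nu[x/\lambda];y).\label{eq:F3}
\end{align}
The first line is Jensen's inequality and Hoeffding's lemma, the second is H\"older's inequality, and the third follows from the definitions.

We begin with the cost of updating a distribution by a hint in place of the reward.

\begin{lemma}\label{lem:transfer}
Let $0<\mu<\lambda$, $r=m+d$ and $\nu'=\nu[m/\lambda]$. For every $y\in\mathbb R^K$,
\[
F_\lambda(\nu;r+y)\le\min\{F_\lambda(\nu;r),\ip{\nu'}r\}+F_\mu(\nu';y)+\frac{\|d\|^2}{2(\lambda-\mu)} .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:F3}, \eqref{eq:F2} and \eqref{eq:F1},
\begin{align*}
F_\lambda(\nu;r+y)&\le F_\lambda(\nu;m)+F_{\lambda-\mu}(\nu';d)+F_\mu(\nu';y)\\
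&\le F_\lambda(\nu;m)+\ip{\nu'}d+\frac{\|d\|^2}{2(\lambda-\mu)}+F_\mu(\nu';y).
\end{align*}
The sum of the first two terms is at most $F_\lambda(\nu;m)+F_\lambda(\nu';d)=F_\lambda(\nu;r)$.
It is also at most $\ip{\nu'}r$, because \eqref{eq:F3} and \eqref{eq:F1} give $F_\lambda(\nu;m)=-F_\lambda(\nu';-m)\le\ip{\nu'}m$.
\end{proof}

Applying this lemma along the binary expansion of time gives the basic property of the rule \eqref{eq:dyadic}.
The next two lemmas hold for arbitrary real reward vectors, with $D_b$ and $W_b$ computed from $d_t=r_t-m_t$.

\begin{lemma}\label{lem:dyadic}
Run $\Dy(\nu,\lambda)$ on $n\ge1$ consecutive turns of task $b$, numbered $1,\dots,n$. For every $y\in\mathbb R^K$,
\[
F_{2\lambda}\Bigl(\nu;\sum_{t=1}^nr_t+y\Bigr)\le\sum_{t=1}^n\ip{p_t}{r_t}+F_{\lambda/2}(p_n;y)+\frac{2W_b}\lambda .
\]
\end{lemma}
\begin{proof}
Call $t,t^-,(t^-)^-,\dots,0$ the ancestors of $t$. For $t\ge1$, put
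\[
g_t=\frac{\|d(J_t)\|^2}{2(\lambda_{t^-}-\lambda_t)}=\frac{s(t)(s(t)+1)}{2\lambda}\|d(J_t)\|^2 .
\]
We claim that, for every $n$, every ancestor $i$ of $n-1$ and every $y$,
\begin{equation}\label{eq:induction}
F_{\lambda_i}\Bigl(a_i;\sum_{i<t\le n}r_t+y\Bigr)\le\sum_{i<t\le n}\Bigl(\ip{p_t}{r_t}+\frac{\|d_t\|^2}\lambda\Bigr)+\sum_{i<t<n}g_t+F_{\lambda/2}(p_n;y).
\end{equation}
The proof is by induction on $n-i$.
For $i=n-1$, use Lemma~\ref{lem:transfer} with $\mu=\lambda/2$, noting that $\lambda_{n-1}-\lambda/2\ge\lambda/2$.
For $i<n-1$, let $j$ be the ancestor of $n-1$ with $j^-=i$.
Since $a_j=a_i[m(J_j)/\lambda_i]$, Lemma~\ref{lem:transfer} with $\mu=\lambda_j$ bounds the left side of \eqref{eq:induction} by
\[
F_{\lambda_i}\Bigl(a_i;\sum_{i<t\le j}r_t\Bigr)+g_j+F_{\lambda_j}\Bigl(a_j;\sum_{j<t\le n}r_t+y\Bigr).
\]
Write $j=i+2^h$. Clearing the $h$ lowest ones of $j-1$ gives $i$, so $i$ is an ancestor of $j-1$.
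The induction hypothesis for $(i,j)$ with the vector $0$, and for $(j,n)$ with the vector $y$, proves \eqref{eq:induction}.

Now take $i=0$, so that $a_0=\nu$ and $\lambda_0=2\lambda$.
By \eqref{eq:compare}, $\sum_t\|d_t\|^2\le W_b$.
To bound $\sum_tg_t$, consider the turns with $|J_t|=2^h$, and let $\ell=\lfloor\log_2L_b\rfloor-h$.
Their intervals $J_t$ are disjoint and have length at most $2^{-\ell}L_b$.
Also, $t/2^h$ is an integer below $2^{\ell+1}$, so $s(t)\le\ell+1$.
These turns contribute at most $(\ell+1)^2\omega_{b,\ell}/\lambda$.
Different values of $h$ give different values of $\ell$, and hence $\sum_tg_t\le W_b/\lambda$.
\end{proof}

The free vector $y$ allows us to quantify the gain from a restart. We write $\TV$ for total variation distance.

\begin{lemma}\label{lem:restart}
Start $\Dy(\nu,\lambda)$ at the beginning of task $b$. If it runs for the whole task, then
\begin{equation}\label{eq:no-restart}
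\sum_{t\in\cI_b}\ip{p_t}{r_t}\ge F_{3\lambda}(\nu;M_b)+\ip\nu{D_b}-\frac{3W_b}\lambda .
\end{equation}
If it is replaced by $\Dy(p_\tau,\lambda/8)$ after a turn $\tau\in\cI_b$, then
\begin{equation}\label{eq:restart}
\sum_{t\in\cI_b}\ip{p_t}{r_t}\ge F_{3\lambda}(\nu;M_b)+\ip\nu{D_b}+\frac\lambda4\TV(\nu,p_\tau)^2-\frac{19W_b}\lambda .
\end{equation}
\end{lemma}
\begin{proof}
Let $x=M_b+D_b$ be the reward vector of the task.
By \eqref{eq:F2}, $F_{3\lambda}(\nu;M_b)\le F_{2\lambda}(\nu;x)+F_\lambda(\nu;-D_b)$.
Lemma~\ref{lem:dyadic} with $y=0$, together with \eqref{eq:F1} and $\|D_b\|^2\le W_b$, gives \eqref{eq:no-restart}.

For \eqref{eq:restart}, write $p=p_\tau$ and let $x'$ be the sum of the reward vectors of the task after turn $\tau$.
Set $z_k=(\lambda/8)\log(p_k/\nu_k)$ and $\rho=\sum_k\sqrt{\nu_kp_k}$. Then
\[
F_{\lambda/4}(\nu;z)=F_{\lambda/4}(p;-z)=\frac\lambda4\log\rho .
\]
Inequality \eqref{eq:F2} and Lemma~\ref{lem:dyadic} give, with sums restricted to task $b$,
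\begin{align*}
F_{3\lambda}(\nu;M_b)&\le F_{2\lambda}(\nu;x-z)+F_{\lambda/4}(\nu;z)+F_{3\lambda/4}(\nu;-D_b),\\
F_{2\lambda}(\nu;x-z)&\le\sum_{t\le\tau}\ip{p_t}{r_t}+F_{\lambda/4}(p;x')+F_{\lambda/4}(p;-z)+\frac{2W_b}\lambda,\\
F_{\lambda/4}(p;x')&\le\sum_{t>\tau}\ip{p_t}{r_t}+\frac{16W_b}\lambda .
\end{align*}
The second line applies the lemma to the first run with $y=x'-z$.
The third applies it to the second run with $y=0$, and is trivial if $\tau$ is the last turn.
Adding the three lines and using \eqref{eq:F1}, we get
\[
F_{3\lambda}(\nu;M_b)\le\sum_{t\in\cI_b}\ip{p_t}{r_t}-\ip\nu{D_b}+\frac\lambda2\log\rho+\frac{19W_b}\lambda .
\]
Finally, Cauchy--Schwarz gives $\TV(\nu,p)=\frac12\sum_k|\sqrt{\nu_k}-\sqrt{p_k}|(\sqrt{\nu_k}+\sqrt{p_k})\le\sqrt{1-\rho^2}$.
Hence $\log\rho\le-\TV(\nu,p)^2/2$.
\end{proof}

Moving half of the prior to a random policy costs only a factor of two in the scale parameter.

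\begin{lemma}\label{lem:average}
Let $\nu^k=(q+\ee_k)/2$. For all $\mu>0$ and $x\in\mathbb R^K$, we have $\sum_kq_kF_\mu(\nu^k;x)\ge F_{2\mu}(q;x)$.
\end{lemma}
\begin{proof}
Adding a multiple of $\one$ to $x$ shifts both sides equally.
We may therefore assume that $u_k=e^{x_k/(2\mu)}$ satisfies $\sum_kq_ku_k^2=1$.
The left side is then $\mu\sum_kq_k\log\frac{1+u_k^2}2$, and the right side is $2\mu\log\sum_kq_ku_k\le2\mu\sum_kq_k(u_k-1)$.
The function
\[
f(u)=\log\frac{1+u^2}2+\frac{u^2-1}2-2(u-1)
\]
has $f(1)=0$ and $f'(u)=(u-1)(u^2-u+2)/(1+u^2)$, so $f\ge0$.
The inequality $\sum_kq_kf(u_k)\ge0$ proves the claim.
\end{proof}

We can now bound the reward of a task from below.

\begin{lemma}\label{lem:reward}
Algorithm~\ref{alg:fixed} satisfies
\[
\E_b[R_b]\ge F_{6\lambda}(q_b;M_b)+\ip{q_b}{D_b}+\frac\lambda{64}\sum_{k\in\cX_b}q_{b,k}-\frac{19W_b}\lambda .
\]
\end{lemma}
\begin{proof}
Condition further on $K_b=k$, and let $\nu^k=(q_b+\ee_k)/2$.
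The distributions $p_t$ are now deterministic.
Each $A_t$ has law $p_t$, since $\frac14\ee_k+\frac34\cdot\frac13(4p_t-\ee_k)=p_t$.
Thus $R_b$ has conditional mean $\sum_t\ip{p_t}{r_t}$.
A release occurs exactly when $k\in\cX_b$, and at its turn $\tau$ we have $\TV(\nu^k,p_\tau)\ge\nu^k_k-p_{\tau,k}\ge1/4$.
By Lemma~\ref{lem:restart}, the conditional mean is at least
\[
F_{3\lambda}(\nu^k;M_b)+\ip{\nu^k}{D_b}+\frac\lambda{64}\mathbb I\{k\in\cX_b\}-\frac{19W_b}\lambda .
\]
Average over $k\sim q_b$, using Lemma~\ref{lem:average} and $\sum_kq_{b,k}\nu^k=q_b$.
\end{proof}

The last lemma assigns one part of an update to the Shannon entropy and the other part to the rest of the regularizer.

\begin{lemma}\label{lem:potential}
Let $q=Q(G)$ and $h_k=\beta+\alpha\sqrt{q_k}$. If $x,v\in\mathbb R^K$ and $q_kv_k\le h_k/2$ for all $k$, then
\[
\Phi(G+x+v)-\Phi(G)\le F_\theta(q;x)+\ip qv+2\sum_k\frac{(q_kv_k)^2}{h_k}.
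\]
\end{lemma}
\begin{proof}
Let $p=Q(G+x+v)$, and let $\mathcal B$ be the Bregman divergence of $\psi$.
Since $G-\nabla\psi(q)$ is a multiple of $\one$, the left side equals $\ip p{x+v}-\mathcal B(p,q)$.
With $u_k=\sqrt{p_k/q_k}-1$,
\[
\mathcal B(p,q)=\theta\operatorname{KL}(p\|q)+\sum_k\Bigl(\alpha\sqrt{q_k}\,u_k^2+\beta\bigl(u_k^2+2u_k-2\log(1+u_k)\bigr)\Bigr)
\ge\theta\operatorname{KL}(p\|q)+\sum_kh_ku_k^2 .
\]
The Gibbs variational principle gives $\ip px-\theta\operatorname{KL}(p\|q)\le F_\theta(q;x)$.
With $y_k=q_kv_k$, we have $\ip pv=\ip qv+\sum_ky_k(2u_k+u_k^2)$.
It remains to note that $2y_ku_k-(h_k-y_k)u_k^2\le y_k^2/(h_k-y_k)\le2y_k^2/h_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:adaptive}}
\label{app:adaptive}

Fix a task $b$ and use the notation of Algorithm~\ref{alg:adaptive}.
From $H\ge KL$, $c_k\ge H\sqrt{q_k/K}$ and $1\le n_k\le1+L/c_k$, we obtain
\begin{equation}\label{eq:basic}
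\sum_k\frac{q_k}{c_k}\le\frac KH\le\frac1L,\qquad
\frac{q_k}{c_k^2}\le\frac K{H^2},\qquad
1\le N\le2,\qquad
\sum_k\frac{q_kn_k}{c_k}\le\frac KH+\frac{K^2L}{H^2}\le\frac{2K}H .
\end{equation}
Each $p_t$ has the form $q[z]$ with $0\le z_k\le L/\lambda\le(\log K)/K<\log2$.
Thus $p_t\ge q/2$, and $2p_t-q$ is a distribution.
Given $\chi=-1$, each action has law $q$. Given $\chi=1$, it has law
\[
\sum_k\frac{q_kn_k}N\Bigl(\frac{\ee_k}{n_k}+\Bigl(1-\frac1{n_k}\Bigr)q\Bigr)=q .
\]
Hence $A_t$ has law $p_t$, and
\begin{equation}\label{eq:unbiased-reward}
\E_b\Bigl[\sum_{t\in\cI_b}\ip{p_t}{m_t}+Z_b\Bigr]=\E_b[R_b].
\end{equation}

We first show that the bonus covers the clipping bias at a small cost.

\begin{lemma}\label{lem:bias}
Let $\varepsilon_k=\E_b[o_{b,k}]$. Then $\ip q\varepsilon\le2K\|D_b\|^2/H$, and for every $k$,
\[
D_{b,k}\le\E_b[\widehat Z_b+\widehat D_{b,k}+o_{b,k}]\le D_{b,k}+2\varepsilon_k .
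\]
\end{lemma}
\begin{proof}
If $\chi=-1$, then $Z_b=D_{b,j}$. Therefore $\E_b[\widehat Z_b]=\ip q{D_b}$ and
\[
\varepsilon_k=2L\,\mathbb P_{j\sim q}(|D_{b,j}|>c_k)\le2L\|D_b\|^2/c_k^2 .
\]
The first claim follows from \eqref{eq:basic} and $KL\le H$.

If $\chi=1$ and $i=k$, then $Z_b=D_{b,j}+X$, where $X$ is the sum of $d_{t,k}-d_{t,j}$ over the marked turns. Consequently,
\[
\E_b[\widehat D_{b,k}]=n_k\,\E_b\bigl[\clip_{5c_k}(D_{b,j}+X)-\clip_{5c_k}(D_{b,j})\bigm|i=k\bigr].
\]
Given $i=k$ and $j$, each turn is marked with probability $1/n_k$. So $n_kX$ has mean $D_{b,k}-D_{b,j}$, and $n_k|X|$ has mean at most $2L$.
At most $\lceil L/n_k\rceil\le\lceil c_k\rceil\le2c_k$ turns are marked, so $|X|\le4c_k$.
If $|D_{b,j}|\le c_k$, the difference of the clipped values equals $X$.
Otherwise it lies between $0$ and $X$.
It follows that $|\E_b[\widehat D_{b,k}]-(D_{b,k}-\ip q{D_b})|\le\varepsilon_k$, which proves the second claim.
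\end{proof}

We next bound the potential gap by a predictable term plus a martingale difference.

\begin{lemma}\label{lem:gap}
Define
\[
\mu_b(h)=\frac{12(K\|D_b\|^2+W_b\log K)}h+\frac{12K^2L\cE_b}{h^2}.
\]
There is a random variable $\xi_b$, determined by the draws through task $b$, such that $\delta_b\le\mu_b(H_{b-1})+\xi_b$, $\E_b[\xi_b]=0$ and $\E_b[\xi_b^2]\le10^4W_b$.
\end{lemma}
\begin{proof}
Let $v=\widehat D_b+o_b$.
By \eqref{eq:basic}, $Lq_k\le c_k$, so $|q_k\widehat D_{b,k}|\le40c_k$ and $q_ko_{b,k}\le8c_k$.
Since $\beta+\alpha\sqrt{q_k}=100c_k$, Lemma~\ref{lem:potential} applies with $x=M_b+\widehat Z_b\one$ and gives
\begin{equation}\label{eq:gap-first}
\delta_b\le F_{3\lambda}(q;M_b)-\sum_{t\in\cI_b}\ip{p_t}{m_t}-Z_b+\widehat Z_b+\ip qv+\Gamma,
\end{equation}
where
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_k\frac{(q_kv_k)^2}{50c_k}\le3\,\mathbb I\{\chi\ne0\}\min\{Z_b^2/c_i,\,5|Z_b|\}+\ip q{o_b}.
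\end{equation}

Given $\chi=0$, the actions are independent, and $Z_b=\sum_t\ip{2p_t-q}{d_t}+\zeta$, where $\zeta$ has mean zero and variance at most $\cE_b$.
Define $Z'=\ip q{D_b}+\zeta$ if $\chi=0$ and $Z'=Z_b$ otherwise, and put
\[
Y=\widehat Z_b+\ip qv+\Gamma-Z' .
\]
The distributions $p_t$ depend only on $q$, $\lambda$ and the hints, so \eqref{eq:no-restart} may be applied to any reward sequence.
When $\chi\ne0$, apply it to the rewards $m_t$, whose errors vanish. Then \eqref{eq:gap-first} gives $\delta_b\le Y$.
When $\chi=0$, apply it to the rewards $m_t+2d_t$ to get
\[
\sum_{t\in\cI_b}\ip{p_t}{m_t}+Z_b\ge F_{3\lambda}(q;M_b)+Z'-\frac{12W_b}\lambda .
\]
In both cases $\delta_b\le Y+12W_b\log K/H$.

We now bound the mean of $Y$.
Given $\chi=1$, $i=k$ and $j$, the mean of $Z_b$ is a convex combination of $D_{b,j}$ and $D_{b,k}$.
The blocks are marked independently, so the variance of $Z_b$ is at most $4\cE_b/n_k$, and it is zero if $n_k=1$.
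Given $\chi=-1$, we have $|Z_b|\le\|D_b\|$. Hence
\begin{equation}\label{eq:Z-second}
\E_b[Z_b^2\mid\chi\ne0,\ i=k]\le\|D_b\|^2+4\cE_b\,\mathbb I\{n_k>1\}/n_k .
\end{equation}
If $n_k>1$, then $c_k<L$, and so $q_k/c_k\le Lq_k/c_k^2\le KL/H^2$.
The event $i=k$ has probability at most $q_kn_k$. By \eqref{eq:basic},
\[
\E_b\bigl[\mathbb I\{\chi\ne0\}Z_b^2/c_i\bigr]\le\frac{2K\|D_b\|^2}H+\frac{4K^2L\cE_b}{H^2}.
\]
For each value of $\chi$, the conditional mean of $Z'$ is $\ip q{D_b}$.
Lemma~\ref{lem:bias} and \eqref{eq:Gamma} therefore give
\[
\E_b[Y]\le3\ip q\varepsilon+\frac{6K\|D_b\|^2}H+\frac{12K^2L\cE_b}{H^2}\le\frac{12K\|D_b\|^2}H+\frac{12K^2L\cE_b}{H^2}.
\]
Thus $\xi_b=Y-\E_b[Y]$ has the first two properties.

It remains to bound the second moment. If $\chi=0$, then $Y=-Z'$.
If $\chi\ne0$, then $|\widehat Z_b|\le4|Z_b|$, $|\ip q{\widehat D_b}|\le8|Z_b|$, $\ip q{o_b}\le8L|Z_b|\sum_kq_k/c_k\le8|Z_b|$ and $\Gamma\le23|Z_b|$.
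In both cases $|Y|\le44|Z'|$.
By \eqref{eq:Z-second}, the variance bound on $\zeta$ and \eqref{eq:compare}, $\E_b[Z'^2]\le\|D_b\|^2+4\cE_b\le5W_b$.
Hence $\E_b[\xi_b^2]\le\E_b[Y^2]\le10^4W_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Fix $k$, and let $u=(1-\gamma)\ee_k+\gamma\one/K$ with $\gamma=KL/(T+KL)$.
The total reward of $u$ falls short of that of policy $k$ by at most $\gamma T\le KL$.
The coefficients $\theta$ and $\alpha$ never decrease, so $\Phi_{b+1}\le\Phi_b$. Since $\Phi_1(0)=0$,
\[
\sum_{b=1}^B\bigl(\Phi_b(G_b)-\Phi_b(G_{b-1})\bigr)\ge\Phi_B(G_B)\ge\ip u{G_B}-203H_B-100K\log(1/\gamma).
\]
By Lemma~\ref{lem:bias}, $\E\ip u{G_B}\ge\sum_t\ip u{r_t}$.
By \eqref{eq:unbiased-reward}, the left side has expectation $\E[S_B+\sum_bR_b]$, and $S_B\le H_B$. Therefore
\begin{equation}\label{eq:reg-H}
\Reg_T\le204\,\E[H_B]+KL+100K\log\Bigl(1+\frac T{KL}\Bigr).
\end{equation}

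We bound $H_B$ with a maximal inequality, following~\cite{luan2026}.
Let $\Xi=\max_{0\le n\le B}|\sum_{b\le n}\xi_b|$.
Lemma~\ref{lem:gap} and Doob's $L^2$ inequality give $\E[\Xi]\le200\sqrt W$.
Suppose that $H_B>2H_0$.
Then $H_B=S_n$ for some $n$, and the first index $a$ with $H_a\ge H_B/2$ satisfies $1\le a\le n$ and $S_{a-1}<H_B/2$.
From $\|D_a\|\le L$, $\cE_a\le L$ and $W_a\le12L^2$ we get $\mu_a(H_{a-1})\le\mu_a(KL)\le80L$.
Every later task has $H_{b-1}\ge H_B/2$. Thus
\[
\frac{H_B}2<\sum_{b=a}^n\delta_b\le80L+\frac{24(KU+W\log K)}{H_B}+\frac{48K^2L\cE}{H_B^2}+2\Xi .
\]
One of the four terms on the right exceeds $H_B/8$. Including the case $H_B\le2H_0$, we have on every trajectory
\[
H_B=\cO\bigl(KL+\sqrt{KU+W\log K}+(K^2L\cE)^{1/3}+\Xi\bigr).
\]
Substituting into \eqref{eq:reg-H} proves \eqref{eq:adaptive}.
The bound \eqref{eq:adaptive-V} follows from $(K^2L\cE)^{1/3}\le KL+\sqrt{K\cE}$ and \eqref{eq:compare}.
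\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:price}}
\label{app:lower}

Random instances below are drawn before the interaction, and every realization obeys the stated error bounds.
A lower bound on the average regret therefore holds for some fixed instance.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to obtain each term separately.
Proposition~\ref{prop:baseline}(c) with $\overline V=\overline U/12$ gives regret $\Omega(\sqrt{K\overline U})$.
By \eqref{eq:compare}, its instance has $U\le\overline U$ and $W\le\overline U\le\overline W$.

For the second term, we embed the usual random-sign instance for prediction with expert advice, with hints that arrive half a task late.
Let $h=\lfloor L/2\rfloor$, $\ell=\lfloor\log_2K\rfloor$, $n=\lfloor B/\ell\rfloor$ and $\varepsilon=\sqrt{\overline W/(12BL^2)}<1/2$.
Give each policy $k$ a label $x^k\in\{-1,1\}^\ell$ so that every label is used.
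Divide the first $\ell n$ tasks into $\ell$ groups of $n$, and draw independent uniform signs $\zeta_b$.
For a task $b$ in group $g$, set $r_{t,k}=\frac12+\varepsilon\zeta_bx^k_g$ on its first $h$ turns and $m_{t,k}=\frac12+\varepsilon\zeta_bx^k_g$ on its next $h$ turns.
All other rewards and hints equal $\frac12$.
Then $U=0$ and $W\le12V\le12BL^2\varepsilon^2=\overline W$.

The actions in the first $h$ turns of task $b$ are independent of $\zeta_b$, so the learner's average reward is $T/2$.
The best policy has a label matching the sign of $\sum_b\zeta_b$ in every group.
A sum $X$ of $n$ independent uniform signs satisfies $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\sqrt{n/3}$.
The average regret is therefore at least $\varepsilon h\ell\sqrt{n/3}$.
Since $h\ge L/3$ and $n\ge B/(2\ell)$, this is $\Omega(\sqrt{\overline W\log K})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
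Here $T/(KL)=B/K$.
We prove $A\ge K\log(B/K)/64$ and $A\ge\varepsilon KL$, where $\varepsilon>0$ depends only on $C$, provided that $B/K$ is large enough in terms of $C$.
The theorem follows by averaging the two bounds.

\emph{The logarithmic term.}
If $A\ge\sqrt{KB}$, then $A\ge K\log(B/K)$. Assume therefore that $A<\sqrt{KB}$, and set $n_0=\lceil128C^2\sqrt{KB}\rceil$.
The null instance has $r_t=m_t=\ee_1/2$ at every turn, so $V=0$.
Fix $k\ge2$ and $n_0\le n\le B/3$.
Form an alternative by raising the reward of $k$ to $1$ in tasks $n+1,\dots,3n$, and setting all rewards and hints to zero after task $3n$.
The alternative has $V=2nL^2$, so its regret is at most $CL\sqrt{2Kn}+A\le nL/4$.

Let $P$ be the probability that $k$ is selected at least once in tasks $n+1,\dots,3n$.
It is the same in both instances, because through task $3n$ the observations agree until such a selection.
In the alternative, policy $k$ earns $2nL$, and the learner earns at most $3nL/2+PnL$ in expectation.
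Hence $P\ge1/4$.
Apply this to every $k\ge2$ and to $n=n_0,3n_0,9n_0,\dots$, for which the ranges of tasks are disjoint.
Every selection of a policy $k\ge2$ costs $1/2$ in the null instance, so
\[
A\ge\frac{K-1}8\Bigl\lfloor\log_3\frac B{n_0}\Bigr\rfloor .
\]
Since $B/n_0\ge\sqrt{B/K}/(129C^2)$, the right side is at least $K\log(B/K)/64$ for large $B/K$.

\emph{The task-length term.}
We use noise shared by all policies, as in~\cite{gerchinovitz2016,luan2026}, to make short tests uninformative.
Let $n=\lceil160C^2K\rceil$, $J=\lceil(416C^2)^2\rceil$, $\varepsilon=5^{-J}$ and $\eta_j=5^{j-1}\varepsilon\le1/5$ for $j\in[J]$.
For large $B/K$ we have $B\ge Jn$. Divide the first $Jn$ tasks into $J$ epochs of $n$ tasks.
In the null experiment, every turn of a task $b$ in epoch $j$ has
\[
m_{t,1}=\tfrac12,\qquad m_{t,k}=\tfrac12-\eta_j\quad(k\ge2),\qquad r_t=m_t+\varepsilon\zeta_b\one,
\]
where the $\zeta_b$ are independent and uniform on $[-1,1]$. Rewards and hints after the last epoch are zero.
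Let $N_{k,j}$ count the selections of $k$ in epoch $j$, and let $\rho_{k,j}$ be the null expectation of $\eta_jN_{k,j}$.
The average null regret is $\sum_{k\ge2}\sum_j\rho_{k,j}$.

Suppose first that $\rho_{k,j}>\varepsilon L/8$ for all $k\ge2$ and all $j$.
The average null regret is then at least $\varepsilon KLJ/16$.
Every null instance has $V\le JnL^2\varepsilon^2$, so $C\sqrt{KV}\le13C^2\varepsilon KL\sqrt J\le\varepsilon KLJ/32$.
Thus $A\ge\varepsilon KLJ/32\ge\varepsilon KL$.

Otherwise, fix $k\ge2$ and $j$ with $\rho_{k,j}\le\varepsilon L/8$.
Form an alternative experiment by adding $2\eta_j$ to the reward of $k$ in epoch $j$, and setting all rewards and hints after that epoch to zero.
Rewards remain in $[0,1]$, and
\[
V\le nL^2\bigl((2\eta_j+\varepsilon)^2+(j-1)\varepsilon^2\bigr)\le10nL^2\eta_j^2 ,
\]
so $C\sqrt{KV}\le nL\eta_j/4$.
Given the learner's random seed and its past observations, its actions in a task of epoch $j$ are determined.
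If they select $k$ on $z$ turns, then the aggregate rewards in the two experiments are uniform on intervals of length $2\varepsilon L$ that differ by a shift of $2\eta_jz$.
Their total variation distance is at most $\eta_jz/(\varepsilon L)$.
Couple the experiments with a common seed and a maximal coupling of the aggregate reward in each task.
The two runs then separate by the end of epoch $j$ with probability at most $\rho_{k,j}/(\varepsilon L)\le1/8$.
Hence the expectation of $\eta_jN_{k,j}$ in the alternative is at most $\rho_{k,j}+nL\eta_j/8\le nL\eta_j/4$.

In the alternative, the learner's total reward exceeds that of policy $1$ by at most $\eta_jN_{k,j}$.
The total reward of policy $k$ exceeds that of policy $1$ by $nL(\eta_j-\sum_{i<j}\eta_i)\ge3nL\eta_j/4$.
The average regret is thus at least $nL\eta_j/2$, and $A\ge nL\eta_j/4\ge\varepsilon KL$.
\end{proof}

\end{document}
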